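# Stacking Accelerates Far from the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking grows a residual network by initializing each new layer with a copy of the previous one. Agarwal, Awasthi, Kale and Zhao proved that it accelerates the training of deep linear networks once the loss gap is of order $\mu\sigma_{\min}(W^*)^2/(d\kappa^4)$. Their method reaches this region through $\tilde O(\kappa)$ unaccelerated stages. We show that a slowly increasing scale on the copied layer gives acceleration from any starting point whose gradient descent path stays away from singular matrices. The number of stages is then $\tilde O(\sqrt\kappa)$, and the rate is $O(T^{-2})$ without strong convexity. For the original constant scale, we enlarge the admissible gap to the optimal order $\mu\sigma_{\min}(W^*)^2$ and obtain exactly Nesterov's bound. We also prove accelerated convergence for nonlinear residual networks, on finite samples and, locally, for analytic population losses.

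## 1 Introduction

Deep residual networks are often trained in stages, with new layers added as training proceeds. In *stacking*, a new layer starts as a copy of a trained one, which reduces the cost of training transformers [GHL+19, RMK+23]. Agarwal, Awasthi, Kale and Zhao [AAKZ24] explained this effect through momentum. The top layer records the latest change to the network, so copying it with a scale $\beta$ approximately repeats that change, as Nesterov's method [Nes83] does.

Their main theorem concerns linear networks of width $d$ and an $L$-smooth, $\mu$-strongly convex loss with $\kappa=L/\mu$ and minimizer $W^*$. It gives a contraction factor of $1-1/(2\sqrt\kappa-1)$ per stage, provided the initial loss gap is at most of order $\mu\sigma_{\min}(W^*)^2/(d\kappa^4)$. From other starting points, they first run $\tilde O(\kappa)$ stages with zero initialization. Up to logarithmic factors, this is already the cost of solving the problem without stacking. They leave nonlinear networks as an open problem.

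We work in the same model of stagewise training and prove the following.

1. **Acceleration from distant starting points (Theorem 3.1).** Let $R$ be the initial distance to $W^*$, and let $\sigma$ be the smallest singular value along the zero-initialization path. With an explicit schedule $\beta_t$, stacking reduces the loss gap by a factor $\varepsilon\le1/2$ in
$$O\Big((1+R/\sigma)\sqrt{\kappa\log(1/\varepsilon)}+\sqrt\kappa\log(1/\varepsilon)\Big)$$
stages. For convex losses the rate is $O(T^{-2})$. The theorem covers the whole open ball of radius $\sigma_{\min}(W^*)$ around $W^*$. It also covers least squares started at the identity, for every positive definite target.

2. **The optimal local theorem (Theorem 3.2).** For the unchanged algorithm of [AAKZ24], a gap of $\mu\sigma_{\min}(W^*)^2/200$ suffices, and the contraction factor is $1-1/\sqrt\kappa$. The threshold improves by a factor of order $d\kappa^4$.

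3. **Lower bounds (Proposition 4.2).** This threshold is optimal up to a constant, and the radius $\sigma_{\min}(W^*)$ is asymptotically optimal. On any ball of fixed radius, every constant $\beta\in[0,1]$ needs $\Omega(\kappa)$ stages in the worst case, so a schedule is necessary.

4. **Nonlinear networks (Theorems 5.1 and 5.3).** Both upper bounds extend to nonlinear networks on a finite sample, when the layers have nearly minimal Lipschitz constants. For analytic population losses, we prove local convergence at Nesterov's rate under assumptions on the loss and the starting network alone.

### 1.1 Related work

To our knowledge, [AAKZ24] gives the strongest previous acceleration guarantee for stacking. The training model, the view of stacking as a perturbed Nesterov method, and the formula for the perturbation are theirs. Their robustness lemma tolerates relative momentum errors of order $\kappa^{-2}$, and Lemma 3.3 raises this to $\kappa^{-1/2}$. The same order appears in [KGA+23] for relative errors in the gradient.

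Our schedule is a version of Nesterov's method with large friction [SBC16]. Momentum methods are known to approach a rescaled gradient flow as the step size vanishes [KS21] or, in continuous time, as the friction grows [AA24]. Lemma 3.4 is a quantitative statement of this kind. It holds at step size $1/L$, uniformly in time, and with errors.

Several ingredients are standard. We use the classical potentials for Nesterov's method [BG19], the decrease of loss plus kinetic energy [JNJ18], and weighted sums of squared velocities [CD15, AP16]. The comparison with gradient flow uses a variational inequality, as in [NSV00]. The shrinking complex domains of Section 5 come from proofs of the abstract Cauchy–Kovalevskaya theorem [Nir72]. Positive definite targets were studied for end-to-end training in [BHL18].

## 2 Stacking as momentum with errors

**Preliminaries.** The loss $\ell$ is defined on a Hilbert space of predictors. It is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and it attains its minimum $\ell^*$. When $\mu>0$ we assume $\kappa\ge9$, which can be arranged by decreasing $\mu$. We then write $k=\sqrt\kappa$ and $\tau=1/k$.

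**The stacking update.** Starting from a network $F_0$, stage $t$ produces $F_t=(I+f_t)\circ F_{t-1}$. Layer $t+1$ is initialized to $\beta_tf_t$, with $f_0=0$. As in [AAKZ24], training the new layer is modeled by one gradient step on the predictor, of size $1/L$. Put $y_t=F_t$ and $v_t=y_t-y_{t-1}$. The update is
$$x_t=y_t+\beta_t(v_t+e_t),\qquad y_{t+1}=x_t-\tfrac1L\nabla\ell(x_t),\qquad v_0=e_0=0, \tag{1}$$
where $e_t=f_t\circ F_t-f_t\circ F_{t-1}$. Setting $e_t=0$ gives Nesterov's method. Zero initialization, which is $\beta_t=0$, gives the gradient descent path
$$U_0=y_0,\qquad U_{j+1}=U_j-\tfrac1L\nabla\ell(U_j).$$

**Two schedules.** The *constant schedule* is $\beta_t=\beta^*:=(k-1)/(k+1)$.

For the second schedule, let $\bar\theta=(k+1)/2$, with $\bar\theta=\infty$ if $\mu=0$. The *ramp schedule* with integer parameter $n$ is
$$\theta_t=\min\{\max\{1,t/n\},\bar\theta\},\qquad \beta_t=\frac{\theta_t-1}{\theta_{t+1}},\qquad s_t=\sum_{i=1}^t\theta_i .$$
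Thus $\beta_t=0$ for $t\le n$. It then grows as $(t-n)/(t+1)$, and it equals $\beta^*$ for $t\ge n\bar\theta$. Since $\theta_t\ge\frac tT\min\{T/n,\bar\theta\}$ for $t\le T$, we have
$$s_T\ge \tfrac T2\min\{T/n,\bar\theta\}. \tag{2}$$

## 3 Accelerated convergence of deep linear networks from distant starting points

**Setup.** A linear network computes $W_t=(I+w_t)\cdots(I+w_1)W_0\in\mathbb R^{d\times d}$. Here $\|\cdot\|$ is the Frobenius norm and $W^*$ is a minimizer of $\ell$. Our $W_0$ is the matrix called $V_0$ in [AAKZ24].

If $W_{t-1}$ is invertible, then $w_t=v_tW_{t-1}^{-1}$ and $e_t=v_tW_{t-1}^{-1}v_t$. We use only two properties of the parametrization.

- **(P1)** The function $\sigma_{\min}$ is $1$-Lipschitz.
- **(P2)** If $\sigma_{\min}(W_{t-1})>0$, then layer $t$ exists and $\|e_t\|\le\|v_t\|^2/\sigma_{\min}(W_{t-1})$.

**Accelerated convergence.** The main theorem says that $T$ stages of stacking do the work of $s_T$ stages of zero initialization.

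**Theorem 3.1.** *Let $R=\|W_0-W^*\|$, and suppose that $\sigma:=\inf_j\sigma_{\min}(U_j)>0$. Run stacking with the ramp schedule and $n\ge\max\{100,(60R/\sigma)^2\}$. Then all iterates are invertible, and the following hold for every $T\ge1$.*

*(a) $\|W_T-U_{\lfloor s_T\rfloor}\|\le9R/\sqrt n$.*

*(b) $\ell(W_T)-\ell^*\le LR^2/s_T$. For $\mu=0$, this is at most $2nLR^2/T^2$.*

*(c) If $\mu>0$, then $\ell(W_T)-\ell^*\le3e^{-s_T/(10\kappa)}(\ell(W_0)-\ell^*)$.*

*(d) If $\mu>0$ and $T\ge T_1:=\lceil n\bar\theta\rceil$, then $\ell(W_T)-\ell^*\le\mu R^2(1-1/\sqrt\kappa)^{T-T_1}$.*

The stage count in the introduction follows from (c) and (2).

When $\mu>0$ and $W^*$ is invertible, the hypothesis $\sigma>0$ says exactly that the zero-initialization path can be realized by adding layers. Indeed, $U_j\to W^*$, and a singular network stays singular when layers are added. The gain does depend on the size of $R/\sigma$. Since $s_T\ge T$, however, (c) is never worse than the usual gradient descent bound, up to absolute constants.

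The second theorem concerns the constant schedule.

**Theorem 3.2.** *Let $\mu>0$, let $W^*$ be invertible, and suppose that $\ell(W_0)-\ell^*\le\mu\sigma_{\min}(W^*)^2/200$. Then stacking with the constant schedule has invertible iterates, and for every $T\ge0$,*
$$\ell(W_T)-\ell^*\le2\,(1-1/\sqrt\kappa)^T\,(\ell(W_0)-\ell^*).$$

Both theorems exploit the fact that the error in (P2) is quadratic in the velocity $v_t$. The potentials for Nesterov's method decrease by an amount that is also quadratic in the velocity, and this decrease can pay for the error. The next two lemmas make this precise in any Hilbert space, with $x^*$ denoting a minimizer.

**Lemma 3.3 (One step with constant momentum).** *Let $\mu>0$ and define*
$$N(y,v)^2=\tfrac2\mu(\ell(y)-\ell^*)+\|y-x^*+(k-1)v\|^2,\qquad N_t=N(y_t,v_t).$$
*Consider a step of (1) with $\beta_t=\beta^*$.*

*(i) If $\|e_t\|\le\alpha\|v_t\|$, then $N_{t+1}\le\sqrt{1-\tau}\,(1+\sqrt2\alpha)N_t$.*

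*(ii) If $\|e_t\|\le M\|v_t\|^2$ and $MN_t\le1/6$, then $N_{t+1}\le\sqrt{1-\tau}\,N_t$.*

Strong convexity gives $\|y-x^*\|^2+\|y-x^*+(k-1)v\|^2\le N(y,v)^2$. Hence
$$\|y-x^*\|\le N(y,v),\qquad (k-1)\|v\|\le\sqrt2\,N(y,v). \tag{3}$$

**Lemma 3.4 (Slowly increasing momentum follows gradient descent).** *Run (1) with the ramp schedule, and let $R=\|y_0-x^*\|$. Suppose that $\|e_t\|\le M\|v_t\|^2$ for all $t<T$, and that $\sqrt n\ge10\max\{1,MR\}$. Then for $1\le t\le T$:*

*(a) $\|y_t-U_{\lfloor s_t\rfloor}\|\le9R/\sqrt n$.*

*(b) $\ell(y_t)-\ell^*+\frac L2\|v_t\|^2\le LR^2/s_t$.*

*(c) If $\mu>0$, then $\ell(y_t)-\ell^*\le3e^{-s_t/(10\kappa)}(\ell(y_0)-\ell^*)$.*

We first deduce the theorems from the lemmas.

*Proof of Theorem 3.1.* Let $M=5/(4\sigma)$, so that $\sqrt n\ge10\max\{1,MR\}$. We show by induction that $\sigma_{\min}(W_t)\ge4\sigma/5$ for all $t$. This holds for $W_0=U_0$.

Suppose it holds for all $t<T$. By (P2), $W_T$ is defined and Lemma 3.4 applies. Part (a) of the lemma and (P1) give
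$$\sigma_{\min}(W_T)\ge\sigma-9R/\sqrt n\ge\sigma-\tfrac{9}{60}\sigma\ge\tfrac45\sigma .$$
This completes the induction, and the lemma yields (a), (b) and (c).

For (d), inequality (2) gives $s_{T_1}\ge n\kappa/8$. By strong convexity and Lemma 3.4(b),
$$N_{T_1}^2\le\tfrac6\mu(\ell(W_{T_1})-\ell^*)+2\kappa\|v_{T_1}\|^2\le\frac{6\kappa R^2}{s_{T_1}}\le\frac{48R^2}{n}.$$
Thus $MN_{T_1}\le\frac54\cdot\frac7{60}<\frac16$, and Lemma 3.3(ii) applies inductively at every $t\ge T_1$. We conclude that
$$\ell(W_T)-\ell^*\le\tfrac\mu2N_T^2\le\tfrac{24}n\mu R^2(1-\tau)^{T-T_1}.\qquad\square$$

*Proof of Theorem 3.2.* Write $\sigma_*=\sigma_{\min}(W^*)$ and $M=7/(6\sigma_*)$. We have $N_0^2\le\frac4\mu(\ell(W_0)-\ell^*)\le\sigma_*^2/50$.

Suppose that $N_i\le\sigma_*/7$ for all $i\le t$. By (3) and (P1), $\sigma_{\min}(W_i)\ge1/M$ for these $i$. By (P2), $\|e_t\|\le M\|v_t\|^2$. Since $MN_t\le1/6$, Lemma 3.3(ii) gives $N_{t+1}^2\le(1-\tau)N_t^2$. The induction therefore continues, and
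$$\ell(W_T)-\ell^*\le\tfrac\mu2(1-\tau)^TN_0^2\le2(1-\tau)^T(\ell(W_0)-\ell^*).\qquad\square$$

The path condition holds automatically on the largest ball of invertible matrices around $W^*$.

**Corollary 3.5.** *If $R<\sigma_{\min}(W^*)$, then Theorem 3.1 applies with $\sigma\ge\sigma_{\min}(W^*)-R$.*

*Proof.* Gradient descent does not increase the distance to $W^*$, by (10) below. Now apply (P1). $\square$

**First key ingredient: the slack in the classical potential.** In both remaining proofs we normalize so that $L=1$, $x^*=0$ and $\ell^*=0$. We write
$$\ell_t=\ell(y_t),\qquad g_t=\nabla\ell(x_t),\qquad m_t=x_t-y_t,$$
so that $v_{t+1}=m_t-g_t$. Smoothness and strong convexity give, for every $u$,
$$\ell_{t+1}\le\ell(u)+\langle g_t,x_t-u\rangle-\tfrac12\|g_t\|^2-\tfrac\mu2\|x_t-u\|^2. \tag{4}$$

*Proof of Lemma 3.3.* We drop the index $t$ from vectors, and note that $\mu=\tau^2$. Define
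$$\zeta=y+(k-1)v,\qquad \hat\zeta=\zeta+(k-1)e=x+km,\qquad c=\tau x+(1-\tau)\hat\zeta=x+(k-1)m.$$
The value of $\zeta$ at the next step is $\zeta^+=c-kg$. Average (4) at $u=y$ and $u=0$ with weights $1-\tau$ and $\tau$:
$$\ell_{t+1}\le(1-\tau)\ell_t+\tau\langle g,c\rangle-\tfrac12\|g\|^2-\tfrac\mu2\big((1-\tau)\|m\|^2+\tau\|x\|^2\big).$$
Expanding the squares gives
$$\tfrac\mu2\|\zeta^+\|^2=\tfrac\mu2\big(\tau\|x\|^2+(1-\tau)\|\hat\zeta\|^2-(1-\tau)k\|m\|^2\big)-\tau\langle g,c\rangle+\tfrac12\|g\|^2.$$
Add these two relations and use $(k+1)\|m\|^2=(k-1)\beta^*\|v+e\|^2$. The result is
$$N_{t+1}^2\le(1-\tau)\Big[N_t^2+(k-1)\Big(2N_t\|e\|+(k-1)\|e\|^2-\beta^*\|v+e\|^2\Big)\Big]. \tag{5}$$
The bracket is at most $(N_t+(k-1)\|e\|)^2$, so (i) follows from (3).

Under the hypotheses of (ii), inequality (3) and $k\ge3$ give
$$2N_t\|e\|\le\tfrac13\|v\|^2,\qquad (k-1)\|e\|^2\le\tfrac1{36}\|v\|^2,\qquad \|e\|\le\tfrac18\|v\|.$$
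Since $\beta^*\ge\frac12$ and $\frac12(\frac78)^2>\frac{13}{36}$, the inner parenthesis in (5) is nonpositive. $\square$

**Second key ingredient: following the gradient descent path.**

*Proof of Lemma 3.4.* Define
$$z_t=y_t+(\theta_t-1)v_t,\qquad \hat z_t=y_t+\theta_{t+1}m_t,\qquad \eta_t=\|\hat z_t-z_t\|=(\theta_t-1)\|e_t\|,$$
$$H_t=\ell_t+\tfrac12\|v_t\|^2,\qquad E_t=\theta_t^2\ell_t+\tfrac12\|z_t\|^2.$$
The schedule satisfies $\theta_t\le\theta_{t+1}\le1.01\,\theta_t$ and
$$\theta_{t+1}^2-\theta_t^2\le\tfrac2n\theta_{t+1},\qquad\text{hence}\qquad\theta_t^2\le\tfrac2n s_t\quad\text{for }t\ge n. \tag{6}$$

*One-step inequalities.* We have $z_{t+1}=\hat z_t-\theta_{t+1}g_t$. Multiply (4) at $y_t$ by $\theta_{t+1}(\theta_{t+1}-1)$, multiply (4) at $u$ by $\theta_{t+1}$, and add. Completing the square gives, for every $u$,
$$\tfrac12\|z_{t+1}-u\|^2\le\tfrac12\|\hat z_t-u\|^2+\theta_{t+1}^2(\ell_t-\ell_{t+1})+\theta_{t+1}(\ell(u)-\ell_t). \tag{7}$$
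Taking $u=0$ and using (6) with $n\ge100$, we get
$$E_{t+1}\le E_t-0.98\,\theta_{t+1}\ell_t+\eta_t\|z_t\|+\tfrac12\eta_t^2. \tag{8}$$
Inequality (4) at $y_t$ also gives $H_{t+1}\le\ell_t+\frac12\|m_t\|^2$. If $\eta_t\le\|v_t\|/5$, then
$$\theta_{t+1}\|m_t\|\le(\theta_t-\tfrac45)\|v_t\|,\qquad\text{and hence}\qquad H_{t+1}\le H_t-\frac{0.48}{\theta_t}\|v_t\|^2. \tag{9}$$
Here we used $(1-\frac4{5\theta})^2\le1-\frac{24}{25\theta}$ for $\theta\ge1$.

*The first $n$ stages.* A plain gradient step has $\theta_t=\theta_{t+1}=1$ and $m_t=0$. For such a step, the inequalities above give
$$\ell_{t+1}+\tfrac12\|y_{t+1}\|^2\le\tfrac12\|y_t\|^2,\qquad H_{t+1}\le\ell_t. \tag{10}$$
Therefore $t\ell_t+\frac12\|y_t\|^2\le R^2/2$ for $t\le n$. In this range $y_t=U_t$ and $s_t=t$, so (a) is trivial. Part (b) follows from $H_1\le\ell_0\le R^2/2$ and, for $t\ge2$, from $H_t\le\ell_{t-1}\le R^2/t$. In proving (a) and (b), we may now assume $T>n$.

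**Claim 3.6.** *Let $\Psi_t=s_tH_t+2E_t$ and $Q_t=s_t\|v_t\|^2/\theta_t$. Then $\Psi_n\le R^2$. For $n\le t<T$, we have $\eta_t\le\|v_t\|/5$ and*
$$\Psi_{t+1}\le\Psi_t-\tfrac12\theta_{t+1}\ell_t-\tfrac14Q_t.$$

*Proof of Claim 3.6.* By (10), $\Psi_n\le(n+2)\ell_{n-1}+\|y_{n-1}\|^2\le R^2$. Suppose inductively that $\Psi_t\le R^2$. Then (6) gives
$$\|z_t\|\le R,\qquad \theta_t\|v_t\|\le\frac{2R}{\sqrt n},\qquad \theta_t\|v_t\|^2\le\frac2nQ_t. \tag{11}$$
Since $\eta_t\le M\theta_t\|v_t\|^2$, we obtain both $\eta_t\le\|v_t\|/5\le R$ and $\eta_t\le2MQ_t/n$. By (9) and (8),
$$s_{t+1}H_{t+1}\le s_tH_t+\theta_{t+1}\ell_t+\tfrac2nQ_t-0.48\,Q_t,$$
$$2E_{t+1}\le2E_t-1.96\,\theta_{t+1}\ell_t+\tfrac{6MR}nQ_t.$$
Adding these proves the claim, because $2/n\le0.02$ and $6MR/n\le0.06$. $\square$

The claim proves (b), and it shows that (11) holds for $n\le t\le T$. Put $\omega=R/\sqrt n$. Summing over $n\le t<T$ gives
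$$\sum_t\big(\tfrac12\theta_{t+1}\ell_t+\tfrac14Q_t\big)\le R^2,\qquad \sum_t\eta_t\le\frac{8MR^2}n\le\omega. \tag{12}$$

*Proof of (a).* We compare both sequences with the gradient flow $\dot u=-\nabla\ell(u)$ started at $u(n)=y_n$. By convexity,
$$\frac{d}{ds}\Big[s\,\ell(u)+\tfrac12\|u\|^2\Big]\le-s\|\dot u\|^2,$$
and so
$$\int_n^\infty s\|\dot u(s)\|^2\,ds\le n\ell_n+\tfrac12\|y_n\|^2\le R^2/2. \tag{13}$$

Let $u_t=u(s_t)$. For $s\in[s_t,s_{t+1}]$, convexity and the decrease of the loss along the flow give
$$\tfrac{d}{ds}\tfrac12\|u(s)-y_t\|^2\le\ell_t-\ell(u_{t+1}).$$
This interval has length $\theta_{t+1}$. Therefore
$$\begin{aligned}
\tfrac12\|\hat z_t-u_{t+1}\|^2-\tfrac12\|\hat z_t-u_t\|^2
&=\tfrac12\|y_t-u_{t+1}\|^2-\tfrac12\|y_t-u_t\|^2+\langle\hat z_t-y_t,u_t-u_{t+1}\rangle\\
&\le\theta_{t+1}(\ell_t-\ell(u_{t+1}))+\theta_{t+1}\|m_t\|\,\|u_{t+1}-u_t\|.
\end{aligned}$$
Add this to (7) with $u=u_{t+1}$. The terms containing $\ell(u_{t+1})$ cancel. Writing $r_t=\|z_t-u_t\|$, we get
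$$r_{t+1}^2\le(r_t+\eta_t)^2+2b_t,\qquad b_t=\theta_{t+1}^2(\ell_t-\ell_{t+1})+\theta_{t+1}\|m_t\|\,\|u_{t+1}-u_t\|. \tag{14}$$

By (6), the first term of $b_t$ is at most $\theta_t^2\ell_t-\theta_{t+1}^2\ell_{t+1}+\frac2n\theta_{t+1}\ell_t$. By (9), Cauchy–Schwarz and (6), the second term is at most
$$\tfrac12\theta_t\|v_t\|^2+\tfrac12\theta_t\theta_{t+1}\int_{s_t}^{s_{t+1}}\|\dot u\|^2ds\;\le\;\frac{Q_t}n+\frac2n\int_{s_t}^{s_{t+1}}s\|\dot u\|^2ds.$$
By (12) and (13), every sum $b_n+\dots+b_t$ with $t<T$ is therefore at most $\ell_n+4\omega^2+\omega^2\le6\omega^2$.

Let $r=\max_{n\le t\le T}r_t$. Since $r_n=0$, summing (14) gives $r^2\le2r\omega+\omega^2+12\omega^2$, so $r\le5\omega$. By (11), $\|y_t-z_t\|\le2\omega$. Hence
$$\|y_t-u(s_t)\|\le7\omega.$$

The derivation of (14) also applies to gradient descent, for which $\theta\equiv1$, $m\equiv0$ and $\eta\equiv0$. There the sum telescopes, giving $\|U_j-u(j)\|^2\le2\ell_n\le\omega^2$ for all $j\ge n$. Finally, (13) and Cauchy–Schwarz give $\|u(s_t)-u(\lfloor s_t\rfloor)\|\le\omega$. Adding the three distances proves (a).

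*Proof of (c).* For every $0\le t<T$ we have $\eta_t\le\|v_t\|/5$, by Claim 3.6 or because $\eta_t=0$. Also $\theta_t^2\le\kappa$ and $\|y_t\|^2\le2\kappa\ell_t$. Put $P_t=\kappa\|v_t\|^2/\theta_t$. The error term in (8) satisfies
$$\eta_t\|z_t\|+\tfrac12\eta_t^2\le\tfrac15\big(\|v_t\|\|y_t\|+\theta_t\|v_t\|^2\big)\le\tfrac15\big(\theta_t\ell_t+\tfrac32P_t\big).$$
For the potential $\Phi_t=\kappa H_t+E_t$, inequalities (8) and (9) now give
$$\Phi_{t+1}\le\Phi_t-0.78\,\theta_t\ell_t-0.18\,P_t.$$
On the other hand, $\Phi_t\le4\kappa\ell_t+\frac32\kappa\|v_t\|^2$, so $\frac{\theta_t}\kappa\Phi_t\le4\theta_t\ell_t+\frac32P_t$. It follows that
$$\Phi_{t+1}\le\Big(1-\frac{\theta_t}{9\kappa}\Big)\Phi_t\le e^{-\theta_{t+1}/(10\kappa)}\,\Phi_t.$$
Since $\Phi_0\le3\kappa\ell_0$ and $\kappa\ell_t\le\Phi_t$, this proves (c). $\square$

## 4 Squared losses and lower bounds

### 4.1 Least squares from the identity

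The synthetic experiments of [AAKZ24] use a positive definite target and, up to an additive constant, the loss
$$\ell(W)=\tfrac12\operatorname{Tr}\big((W-W^*)\Sigma(W-W^*)^\top\big),\qquad 0\preceq\Sigma\preceq LI.$$
For this loss, the path condition holds at any distance from the target, with a bound independent of $\Sigma$. We write $|\cdot|$ for the Euclidean norm of a vector.

**Corollary 4.1.** *Let $W_0=I$, and suppose that $\langle a,W^*a\rangle\ge\gamma|a|^2$ for all $a$, where $\gamma>0$. Then Theorem 3.1 applies with*
$$\sigma\ge\frac{\gamma}{\gamma+\|W^*-I\|_{\rm op}}.$$

*Proof.* We have $U_j=W^*(I-P)+P$, where $P=(I-\Sigma/L)^j$ satisfies $0\preceq P\preceq I$. Fix a unit vector $\xi$ and let $a=(I-P)\xi$. Then $\langle a,P\xi\rangle\ge0$, so $\langle a,U_j\xi\rangle\ge\gamma|a|^2$. Hence $|a|\le|U_j\xi|/\gamma$. Since $\xi=U_j\xi+(I-W^*)a$, we get $1\le|U_j\xi|\,(1+\|W^*-I\|_{\rm op}/\gamma)$. $\square$

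### 4.2 Lower bounds

Consider the following loss on $2\times2$ matrices:
$$\ell(W)=\tfrac\mu2\big((W_{11}-1)^2+(W_{22}-1)^2\big)+\tfrac L2\big(W_{12}^2+W_{21}^2\big).$$
It is a weighted least squares loss whose inputs are the two coordinate vectors. Its minimizer is $W^*=I$, so $\sigma_{\min}(W^*)=1$.

**Proposition 4.2.**

*(i) There is an invertible $W_0$ with $\|W_0-W^*\|=\kappa/(\kappa-1)$ and $\ell(W_0)-\ell^*<\mu$ such that every network extending $W_1$ has loss gap at least $\mu/2$.*

*(ii) For every $\rho\in(0,1/5]$, there is a $W_0$ with $0<\|W_0-W^*\|\le5\rho/2$ such that stacking with any constant $\beta\in[0,1]$ satisfies*
$$\|W_T-W^*\|\ge\tfrac14\|W_0-W^*\|\qquad\text{for all }T\le\rho^2(\kappa-1).$$

From the starting point in (ii), the ramp schedule with $n=3600$ reduces the distance by any fixed factor in $O(\sqrt\kappa)$ stages. This follows from Corollary 3.5 and Theorem 3.1(d).

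*Proof.* Put $q=1/\kappa$. A gradient step erases the off-diagonal entries and maps each diagonal entry $a$ to $(1-q)a+q$.

For (i), take $W_0=\operatorname{diag}(1,-1/(\kappa-1))$. Then $W_1=\operatorname{diag}(1,0)$. Every extension of $W_1$ is singular, and so lies at distance at least $1$ from $I$.

For (ii), let $a_0=1+\rho$ and $W_0=a_0\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$. Then $\|W_0-I\|\le5\rho/2$. By induction, $W_t=a_tI$ with $a_t>0$ for $t\ge1$. The two diagonal entries of $I+w_t$ have a common value $c_t$, given by
$$c_1=\frac{a_1}{a_0(1-\rho^2)},\qquad c_t=\frac{a_t}{a_{t-1}}\quad(t\ge2).$$
We have $a_1\ge(1-q)a_0$ and $c_{t+1}\ge(1-q)(1-\beta+\beta c_t)\ge(1-q)c_t^\beta$.

Let $p=-\log(1-\rho^2)$, $b=-\log(1-q)$ and $B=\sum_{i=0}^{T-1}\beta^i\ge1$. Then $\log c_t\ge\beta^{t-1}p-bB$ for $t\le T$. Summing gives
$$\log(a_T/a_0)\ge B(p-bT)-p.$$
If $1\le T\le\rho^2(\kappa-1)$, then $bT\le\rho^2\le p$, so the right side is at least $-\rho^2$. Hence $a_T\ge(1+\rho)(1-\rho^2)\ge1+\rho/2$. This gives $\|W_T-I\|\ge\rho/\sqrt2\ge\frac14\|W_0-I\|$. $\square$

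## 5 Accelerated convergence of nonlinear residual networks

We now take predictors $F:\mathbb R^d\to\mathbb R^d$ and $\ell(F)=\mathbb E[\ell(F(x),y)]$. Norms and gradients are those of $\mathcal L_2$ under the input distribution.

### 5.1 Finite samples

Let the data distribution be uniform on $m\ge2$ examples with distinct inputs $x^1,\dots,x^m$. Update (1) determines $f_t$ only at the points $F_{t-1}(x^i)$, whereas stacking evaluates it at the points $F_t(x^i)$. Some assumption on how layers interpolate is therefore needed.

Call a layer *$C$-regular* if its Lipschitz constant is at most $C\ge1$ times the least one compatible with its prescribed values. Define
$$\operatorname{sep}(F)=\frac{\min_{i\ne j}|F(x^i)-F(x^j)|}{C\sqrt{2m}}.$$

**Theorem 5.1.** *Theorems 3.1 and 3.2 and Corollary 3.5 hold for nonlinear networks with $C$-regular layers, with $\sigma_{\min}$ replaced by $\operatorname{sep}$ and "invertible" replaced by "injective on the sample".*

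*Proof.* It suffices to check (P1) and (P2). Every $v$ satisfies $|v(x^i)-v(x^j)|\le\sqrt{2m}\,\|v\|$, which gives (P1).

If $\operatorname{sep}(F_{t-1})>0$, the same inequality shows that the assignment $F_{t-1}(x^i)\mapsto v_t(x^i)$ has Lipschitz constant at most $\|v_t\|/(C\operatorname{sep}(F_{t-1}))$. Kirszbraun's theorem [Kir34] states that a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant. So a $C$-regular layer exists, and any such layer has $\operatorname{Lip}(f_t)\le\|v_t\|/\operatorname{sep}(F_{t-1})$. Since $|e_t(x^i)|\le\operatorname{Lip}(f_t)\,|v_t(x^i)|$, property (P2) follows. $\square$

### 5.2 Population losses

Let $\phi(x,u)=\mathbb E[\ell(u,y)\mid x]$ be defined for all $x\in\mathbb R^d$. We assume that it is $L$-smooth and $\mu$-strongly convex in $u$, with $\mu>0$ and minimizer $F^*(x)$, and that $F^*\in\mathcal L_2$ has finite loss. The functional gradient is $\nabla\ell(F)(x)=\nabla_u\phi(x,F(x))$, and (1) is imposed at every $x$.

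Here the dynamics determine the layers completely, so their regularity has to be proved. The difficulty is that bounding $e_t$ requires a derivative of $v_t$, so each stage loses a derivative. Analyticity lets us pay for this by slightly shrinking a complex domain. Let $\Omega_r=\{p\in\mathbb C^d:|\operatorname{Im}p|<r\}$.

**Assumption 5.2.** The map $F^*$ is a homeomorphism of $\mathbb R^d$. For some $\rho>0$, the map
$$G(p,h)=\nabla_u\phi\big((F^*)^{-1}(p),\,p+h\big)$$
extends holomorphically to $\Omega_\rho\times\{h\in\mathbb C^d:|h|<\rho\}$. On this domain,
$$\|D_hG(p,h)-D_hG(p',h')\|_{\rm op}\le K(|p-p'|+|h-h'|),\qquad\text{with }K\rho\le\mu/50.$$

The last inequality can always be arranged by decreasing $\rho$. For example, the loss $\frac12(u-y)^\top A(u-y)$ with any homeomorphic regression function has $G(p,h)=Ah$ and $K=0$.

**Theorem 5.3.** *Suppose that Assumption 5.2 holds. Suppose also that $F_0\circ(F^*)^{-1}-I$ extends holomorphically to $\Omega_\rho$ and is bounded there by $\rho/(2000\kappa)$. Then stacking with the constant schedule determines a unique layer at every stage, and for all $T$,*
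$$\ell(F_T)-\ell(F^*)\le3\,(1-1/\sqrt\kappa)^T\,(\ell(F_0)-\ell(F^*)).$$

*Proof.* We use the coordinate $p=F^*(x)$ and now write $y_t=F_t\circ(F^*)^{-1}-I$. As before, $v_t=y_t-y_{t-1}$, with $y_{-1}=y_0$. Layer $t$ must satisfy $f_t(p+y_{t-1}(p))=v_t(p)$. The update becomes
$$h_t=y_t+\beta^*(v_t+e_t),\qquad y_{t+1}(p)=h_t(p)-\tfrac1LG(p,h_t(p)), \tag{15}$$
where $e_t(p)=f_t(p+y_t(p))-v_t(p)$.

The matrix $A_p=D_hG(\operatorname{Re}p,0)$ is real symmetric with spectrum in $[\mu,L]$. The map $G(\cdot,0)$ vanishes on $\mathbb R^d$, and hence on $\Omega_\rho$. Integrating $D_hG$ along the segment from $0$ to $h$ gives
$$|G(p,h)-A_ph|\le2K\rho|h|\le\tfrac\mu{25}|h|. \tag{16}$$
Let $N_p$ be the function of Lemma 3.3 for the quadratic $\frac12\bar h^\top A_ph$ on $\mathbb C^d\cong\mathbb R^{2d}$. It is a norm on pairs $(y,v)$. Define
$$\varepsilon_t=\frac{\rho}{1000k}\Big(1-\frac\tau4\Big)^t,\qquad \rho_0=\rho,\qquad \rho_{t+1}=\rho_t-120\varepsilon_t.$$
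Since $\sum_t\varepsilon_t=\rho/250$, every $\rho_t$ exceeds $\rho/2$.

**Claim 5.4.** *For every $t$, the maps $y_t$ and $v_t$ extend holomorphically to $\Omega_{\rho_t}$, and $N_p(y_t(p),v_t(p))\le\varepsilon_t$ there.*

*Proof of Claim 5.4.* We use induction on $t$.

*Base case.* We have $N_p(y_0(p),0)\le\sqrt{\kappa+1}\,|y_0(p)|\le\varepsilon_0$.

*Inductive step.* By (3), on $\Omega_{\rho_t}$ we have
$$|y_t|\le\varepsilon_t,\qquad |v_t|\le\tfrac52\tau\varepsilon_t,\qquad |y_{t-1}|\le2\varepsilon_t.$$
Cauchy's estimate along complex lines shows that, on the convex set $\Omega_{\rho_t-60\varepsilon_t}$, the map $y_{t-1}$ is $\frac12$-Lipschitz and $v_t$ is $\frac\tau{24}$-Lipschitz. In particular, $I+y_{t-1}$ is a bijection of $\mathbb R^d$. So $f_t=v_t\circ(I+y_{t-1})^{-1}$ is the unique admissible layer.

Fix $p\in\Omega_{\rho_{t+1}}$. The map
$$\xi\mapsto v_t(p)+y_{t-1}(p)-y_{t-1}(p+\xi)$$
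is a $\frac12$-contraction of the ball $|\xi|\le2|v_t(p)|$ into itself. Its fixed point $\xi(p)$ is the uniform limit of the iterates started at $0$. It is therefore holomorphic in $p$, and real when $p$ is real.

The fixed point equation reads $(I+y_{t-1})(p+\xi(p))=p+y_t(p)$. Hence
$$e_t(p)=v_t(p+\xi(p))-v_t(p) \tag{17}$$
for real $p$. This formula extends $e_t$ holomorphically to $\Omega_{\rho_{t+1}}$, with $|e_t(p)|\le\frac\tau{12}|v_t(p)|$. It follows that $|h_t|\le2\varepsilon_t<\rho$, so (15) extends $y_{t+1}$ holomorphically as well.

If $G(p,h_t)$ were replaced by $A_ph_t$, Lemma 3.3(i) would bound the norm of the new pair by
$$\sqrt{1-\tau}\,\big(1+\tfrac{\sqrt2}{12}\tau\big)\varepsilon_t\le\big(1-\tfrac38\tau\big)\varepsilon_t.$$
By (16), the actual pair differs from this one by $(r,r)$ for some $r$ with $|r|\le2\varepsilon_t/(25\kappa)$. Since $N_p(r,r)\le\sqrt2\,k|r|\le\tau\varepsilon_t/8$, the triangle inequality completes the induction. $\square$

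It remains to obtain the stated rate. Since $\rho_t>\rho/2$, Cauchy's estimate shows that $v_t$ is $(5\tau\varepsilon_t/\rho)$-Lipschitz on $\mathbb R^d$. By (17), for real $p$,
$$|e_t(p)|\le\alpha_t|v_t(p)|,\qquad \alpha_t=10\tau\varepsilon_t/\rho,\qquad \sum_t\alpha_t\le\tfrac1{75}.$$
For each input $x$, apply Lemma 3.3(i) to the loss $\phi(x,\cdot)$ itself. Because $\prod_t(1+\sqrt2\alpha_t)^2\le\frac32$, we obtain
$$\phi(x,F_T(x))-\phi(x,F^*(x))\le3(1-\tau)^T\big(\phi(x,F_0(x))-\phi(x,F^*(x))\big).$$
Taking the expectation over $x$ finishes the proof. $\square$

## 6 Conclusions and Future Work

With a slowly increasing scale on the copied layer, stacking follows the path of zero initialization in quadratically fewer stages. Its acceleration therefore extends as far as that path stays well conditioned.

Several questions remain open. We do not know the optimal dependence on $R/\sigma$. Theorem 3.1 gives little when the path passes very close to a singular matrix, as it can when $\det W_0$ and $\det W^*$ have opposite signs. For population losses, it would be desirable to remove the locality and analyticity assumptions of Theorem 5.3. Finally, all our results model the training of a layer by one gradient step on the predictor, and it remains to extend them to training in the layer's parameters.
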